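# Minimax Rates for Principal Components of Gaussian Spatial Functional Data under Infill Sampling and a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2022) estimate the principal components of spatially dependent curves. Their squared error bound never falls below $1/n$, where $n$ is the area of the domain, however large the number $L$ of sites per unit area. We study how far this can be improved for Gaussian coregionalization models of unrestricted rank, observed at homogeneous Poisson sites and times with a functional nugget and measurement error. We assume that, at high spatial frequencies, the spectrum of the target score is separated from all others by a constant factor. Only finitely many spectra lie above it, and these and the target spectrum follow power laws.

A multiscale estimator, tuned to known smoothness indices, then replaces $1/n$ by a term that decays polynomially in $L$. The component is therefore consistently estimable on a fixed domain, even with one observation per curve on average. Let $\nu$ be the spatial smoothness of the target score. We prove matching lower bounds when the lower components have joint spatial smoothness below $\nu-1$, or at least $\nu$ with one critical value excepted. The rates include a nonparametric regime of fractional dimension, and another that persists under arbitrarily dense temporal sampling. An example shows that $1/n$ cannot be improved without the separation.

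## 1 Introduction

### 1.1 Literature review

For independent curves, the error of an estimated eigenfunction has two sources: smoothing in time, and the finite number of curves. Their balance produces the transition from sparse to dense data (Hall et al., 2006; Li and Hsing, 2010). Yan and Yao (2026) give a recent minimax theory.

With dependent curves, the amount of replication is less clear. Paul and Peng (2011) treat sparse curves with separable correlation. Hörmann and Kokoszka (2013) show that empirical principal components can be inconsistent under infill sampling. Zhang and Li (2022) combine coregionalization, a functional nugget and point process sampling. Suppose the domain has area $n$, with $L$ sites per unit area, $M$ observations per curve and temporal smoothness $p$. Their Theorem 4.3 gives, at best, a squared error of order
$$
n^{-1}+(nLM)^{-2p/(2p+1)}. \tag{1}
$$
They conclude that infill matters less than domain size for their estimators. The uniform covariance bounds of Hu and Dette (2026) also contain a term governed by the volume of the domain.

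Fixed-domain theory suggests that some parameters behave differently (Stein, 1999). The high-frequency constant of a Matérn spectrum can be estimated despite noise (Chen et al., 2000; Tang et al., 2021). Under suitable conditions, so can the correlation or regression slope between two fields (Velandia et al., 2017; Datta and Stein, 2025). Eigenanalysis at extreme frequencies recovers directions in multivariate time series (Chen and Hurvich, 2006; Abry and Didier, 2018). These are the closest precedents we know, and their targets are finite-dimensional. The spatial source separation theory of Bachoc et al. (2020) uses an increasing domain.

### 1.2 Motivating examples

**Example 1: a separable field.** Let the covariance be $e^{-\|s-s'\|}\Sigma(t,t')$. Heuristically, spatial frequencies up to $L^{1/3}$ are visible above the nugget. This supplies about $nL^{2/3}$ nearly independent Fourier coefficients, all with the same principal components. Weak temporal directions, however, disappear into the noise at lower frequencies. Take a fixed domain, bounded $M$, a simple leading eigenfunction of smoothness 2, and curves of smoothness $1/2$. The minimax squared error turns out to be $L^{-8/13}$. This is slower than both $L^{-2/3}$ and the smoothing rate $L^{-4/5}$.

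**Example 2: scores of unequal smoothness.** The simulation of Zhang and Li (2022) uses three Matérn scores of smoothness $5.5$, $3.5$ and $1.5$. For these components, our results replace $n^{-1}$ in (1) by $(nL^{6/13})^{-1}$, $(nL^{6/13})^{-1}$ and $(nL^{2/3})^{-1}$.

### 1.3 Our contributions

Under the Gaussian, Poisson and spectral gap assumptions below, we give an estimator that improves the first term of (1) by a power of $L$. In two ranges of smoothness we prove that its rate is minimax, without logarithmic losses and uniformly in $n,L,M\ge1$. The new nonparametric terms in the lower bounds come from models with a growing number of weak components.

We borrow two devices. Using products from distinct sites to remove the nugget follows Zhang and Li (2022). Filtering at the scale where signal meets noise follows Gloter and Hoffmann (2007). The additional step is to use a different spatial scale for each temporal coefficient, and to combine the scales in one contracting iteration.

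Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2 Model and assumptions

### 2.1 Random field model

We observe
$$
Y_{ij}=X(s_i,t_{ij})+U_i(t_{ij})+\epsilon_{ij},\qquad X(s,t)=\sum_{k\ge1}\xi_k(s)\psi_k(t).
$$
The $\psi_k$ are orthonormal in $L^2[0,1]$, and the sum may be finite or infinite. The $\xi_k$ are independent, centered, stationary Gaussian fields on $\mathbb R^2$ with
$$
\operatorname{cov}\{\xi_k(s),\xi_k(0)\}=\int e^{\mathrm i\omega\cdot s}f_k(\omega)\,d\omega .
$$
The nuggets $U_i$ are i.i.d. centered processes, and the errors $\epsilon_{ij}$ are i.i.d. and centered. Neither need be Gaussian. All processes are jointly measurable.

### 2.2 Sampling scheme

The sites form a Poisson process of intensity $L\ge1$ on $\mathcal D=[0,\sqrt n]^2$, where $n\ge1$. At each site, the times form an independent Poisson process of intensity $M\ge1$ on $[0,1]$. The design, $X$, the nuggets and the errors are mutually independent.

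Fix an orthonormal basis $\{\phi_a\}$ of $L^2[0,1]$ consisting of continuous functions, with $\sup_t\sum_{a\le K}\phi_a(t)^2\le C_\phi K$. The trigonometric basis is an example. Smoothness and loss are measured by
$$
\|v\|_{(p)}^2=\sum_a a^{2p}\langle v,\phi_a\rangle^2,\qquad d(v,v')=\min_\pm\|v\pm v'\|_{L^2}.
$$

## 3 Estimation method

The target is $\psi_J$ for a fixed $J$. We identify functions with their coefficient sequences. A *frame* is an $\infty\times J$ matrix $V$, with rows $V_a$. Tuning parameters are specified in Section 4.

### 3.1 Estimation of filtered covariances

Fix a real $g\in C_c^\infty((0,1)^2)$ with $\int g^2=1$ and sufficiently many vanishing moments. For $h\le1$, put
$$
g_{h,z}(s)=h^{-1}g(s/h-z),\qquad z\in\{0,\dots,\lfloor\sqrt n/h\rfloor-1\}^2 .
$$
These $N_h\ge n/(4h^2)$ filters have disjoint supports in $\mathcal D$.

Split the sites into groups $I_1,I_2$ by independent fair coins, and define
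$$
W^\iota_{z,a}=\frac2{LM}\sum_{i\in I_\iota}\sum_j g_{h,z}(s_i)\phi_a(t_{ij})Y_{ij},\qquad
S_h=\frac1{2N_h}\sum_z\big(W_z^1W_z^{2\top}+W_z^2W_z^{1\top}\big).
$$
The matrix $S_h$ plays the role of $\widehat\Omega$ in Zhang and Li (2022). Its spatial weights change sign and act at distance $h$.

### 3.2 Estimation of the leading subspace

Let $V^0$ contain the top $J$ orthonormal eigenvectors of the leading $K_0\times K_0$ block of $S_{h_*}$. Given scales $h_1,\dots,h_K$, define
$$
G(V)_a=\big[S_{h_a}V\,(V^{0\top}S_{h_a}V)^{-1}\big]_a\quad(a\le K),\qquad G(V)_a=0\quad(a>K).
$$
Let $V^{l+1}$ be the Frobenius projection of $G(V^l)$ onto the ellipsoid $\{\|V\|_{(p)}\le R\}$. This projection preserves zero rows, so only finite matrices are needed. Stop at $\widehat V=V^{l_*}$.

### 3.3 Estimation of the principal component

Put $\widehat\Psi=\widehat V(\widehat V^\top\widehat V)^{-1/2}$. Let $\hat u$ be a unit eigenvector for the smallest eigenvalue of $\widehat\Psi^\top S_{h_*}\widehat\Psi$, and set $\hat\psi_J=\widehat\Psi\hat u$. If a required inverse does not exist, set $\hat\psi_J=\phi_1$.

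## 4 Theoretical properties

Write $w_\nu(\omega)=(1+\|\omega\|^2)^{-\nu-1}$ for the Matérn spectrum of smoothness $\nu$. Fix
$$
0<\nu_1\le\dots\le\nu_J=:\nu,\qquad \mu>0,\qquad p>\tfrac12,\qquad 0<q\le p,\qquad 0<\kappa<1,\qquad A\ge1 .
$$
Let $\mathcal P$ be the class of models satisfying the following.

**Assumption 1.** $\sup_t\{\mathbb EX(s,t)^2+\mathbb EU(t)^2\}+\mathbb E\epsilon^2\le A$.

**Assumption 2.** For $k\le J$, $A^{-1}w_{\nu_k}\le f_k\le Aw_{\nu_k}$ and $\|\psi_k\|_{(p)}\le A$.

**Assumption 3.** On $\{\|\omega\|\ge A\}$, $f_k\le\kappa f_J$ for $k>J$, and $f_J\le\kappa f_k$ for $k<J$.

**Assumption 4.** For $k>J$, $f_k\le c_kw_\mu$, where $\sum_{k>J}c_k\|\psi_k\|_{(q)}^2\le A$.

Assumption 3 is the spectral gap, and it numbers the components by their power at high frequency. In a separable model it is the usual eigengap condition, with the usual numbering. Assumption 4 says that the remainder $\sum_{k>J}\xi_k\psi_k$ has joint spatial smoothness $\mu$ and temporal smoothness $q$. The case $\mu<\nu$ allows many weak components of short range. We need neither isotropy nor smoothness of the nugget.

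**Tuning.** Take $g$ orthogonal to all polynomials of degree at most $\max(\nu,\mu)+1$. Let $K_0,K_1$ be large constants, and let $h_0$ be a small constant power of 2. Write $\lceil x\rceil_2$ for the smallest integer power of 2 not below $x$. With $r$ the rate in the relevant theorem and $\kappa_2=(3+\kappa)/4$, set
$$
m=L^{1/(\nu+1)},\qquad h_*=h_0\wedge\lceil m^{-1/2}\rceil_2,\qquad K=\lceil r^{-1/(2p)}\rceil,
$$
$$
R=2A\sqrt J,\qquad l_*=1+\Big\lceil\frac{\log(nLM)}{\log(1/\kappa_2)}\Big\rceil .
$$
We use one of two rules for the scales.

- **Rule I.** With $\bar K=K_1\vee m^{1/(2q+1)}$, take $h_a=h_*$ for $a\le\bar K$, and $h_a=h_0$ otherwise.
- **Rule II** (for $\mu\ge\nu$). With $\bar K=K_1$, take
$$
h_a=h_0\wedge\Big\lceil\big\{1/L+(a\vee\bar K)^{2q+1}/(LM)\big\}^{1/(2\mu+2)}\Big\rceil_2 .
$$

We say that the estimator *attains* $r$ if, for every $\alpha\in(0,1)$, there are constants $K_0,h_0,K_1,C_\alpha$ such that
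$$
\sup_{P\in\mathcal P}P\{d^2(\hat\psi_J,\psi_J)>C_\alpha r\}\le\alpha\qquad\text{for all }n,L,M\ge1 .
$$
We say that $r$ is a *lower bound* if, for every sufficiently large $A$, there is $c>0$ such that
$$
\inf_{\tilde\psi}\sup_{P\in\mathcal P}P\{d^2(\tilde\psi,\psi_J)\ge cr\}\ge\tfrac14\qquad\text{for all }n,L,M\ge1 .
$$
The infimum is over all estimators.

**Theorem 4.1.** *Under Assumptions 1–4, for every $\mu>0$, the estimator with Rule I attains*
$$
r_1=\min\Big\{(nm)^{-\frac{2p}{2p+1}},\ n^{-1}m^{-\frac{2q}{2q+1}}\Big\}+(nLM)^{-\frac{2p}{2p+1}} .
$$
*If $\mu<\nu-1$, then $r_1$ is a lower bound.*

**Remark (Effect of infill).** For fixed $n$ and $M$, $r_1\to0$ as $L\to\infty$. Letting $\alpha$ decrease slowly gives a uniformly consistent estimator on a fixed domain. When $q=p$, the term $n^{-1}$ in (1) is divided by $L^{2p/\{(2p+1)(\nu+1)\}}$. The first term of $r_1$ does not involve $M$. Hence, for $\mu<\nu-1$, temporal smoothness affects the optimal rate however densely the curves are observed.

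A smoother remainder allows a further gain. For $\mu\ge\nu$, put
$$
\gamma=1-\frac{\nu}{\mu+1},\qquad \beta=1-\frac{(2q+1)\nu}{\mu+1}.
$$
For $J>1$, also put $\gamma_0=1-\nu_{J-1}/(\nu+1)$.

**Theorem 4.2.** *Under Assumptions 1–4, suppose $\mu\ge\nu$ and $\beta\ne0$. The estimator with Rule II attains*
$$
r_2=\frac1{nL^{\gamma}}+\frac{\mathbf 1(J>1)}{nL^{\gamma_0}}+\mathbf 1(\beta>0)\,\{n(LM)^\gamma\}^{-\frac{2p}{2p+\beta}}+(nLM)^{-\frac{2p}{2p+1}},
$$
*and $r_2$ is a lower bound.*

**Remark (Fractional dimension).** The third term is a smoothing rate in dimension $\beta\in(0,1)$, with sample size $n(LM)^\gamma$. In Example 1, $J=1$, $\nu=\mu=q=1/2$ and $p=2$. Thus $\gamma=2/3$, $\beta=1/3$, and this term is $L^{-8/13}$. The models in the lower bound are then separable with exponential correlation, so knowing the spatial correlation would not improve the rate.

**Remark (Transition from sparse to dense data).** If $q=p$, then $2p+\beta=(2p+1)\gamma$, and the fourth term dominates the third. For $J=1$, the dense regime then begins at
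$$
LM\asymp n^{1/(2p)}L^{\gamma(2p+1)/(2p)} .
$$
Additional measurements therefore remain useful beyond the threshold $LM\asymp n^{1/(2p)}$ given by (1). Example 2 follows by reversing the order of its components and taking $p=q=2$, with $\mu=3.5,\ 5.5,\ 10$ for $J=1,2,3$.

The last result shows that distinct eigenvalues cannot replace Assumption 3.

**Theorem 4.3.** *Fix $\Delta>0$. There is a family of rank-two isotropic Gaussian models with the following properties. The components are trigonometric. The two score covariances are common to the family, compactly supported, and polynomial in the distance on $[0,\Delta]$. The first exceeds the second on $[0,\Delta]$, and $f_1>f_2$ everywhere. Yet, for some $c>0$,*
$$
\inf_{\tilde\psi}\sup_P P\{d^2(\tilde\psi,\psi_1)\ge c/n\}\ge\tfrac14\qquad\text{for all }n,L,M\ge1 .
$$

These fields satisfy the moment, mixing and smoothness conditions of Zhang and Li (2022). The first term of (1) is thus sharp in the generality in which they state it.

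## 5 Discussion

The benefit of infill for a principal component depends on how its score differs from the others at high frequency. A constant-factor gap gives a polynomial gain under our assumptions. Distinct variances alone may give no gain in the first term of (1).

We have not determined the exact rate for $\nu-1\le\mu<\nu$, where Theorem 4.1 supplies only an upper bound. At $\beta=0$, the proof of Theorem 4.2 loses a logarithmic factor. The tuning depends on the class parameters and the confidence level, and we have not studied numerical performance. Finally, Zhang and Li (2022) allow non-Gaussian fields and general point processes, which our upper bounds do not cover.

# Supplementary Material

## S.1 Notations

Constants $C,c$ depend only on the class parameters, the basis and $g$, until stated otherwise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a frame, $\|V\|_{(p)}^2=\sum_aa^{2p}\|V_a\|^2$.

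Let $\Psi=(\psi_1,\dots,\psi_J)$, so that $\|\Psi\|_{(p)}\le A\sqrt J$ and $\|\Psi_a\|\le1$. Put $\kappa_1=(1+\kappa)/2<\kappa_2$ and
$$
\theta_a=\sum_{k>J}c_k\langle\psi_k,\phi_a\rangle^2,\qquad \tau_a=\mathbb E\langle X(s,\cdot)+U,\phi_a\rangle^2 .
$$
Then $\sum_a a^{2q}\theta_a\le A$ and $\sum_a\tau_a\le A$.

For a scale $h$, usually suppressed, let $x_{z,k}=\int g_{h,z}\xi_k$, $b_k=\operatorname{var}x_{z,k}$ and $b=b_J$. Define
$$
B=\operatorname{diag}(b_1,\dots,b_J),\qquad \Gamma=(B/b)^{-1/2},\qquad T=b^{-1}\sum_{k>J}b_k\psi_k\psi_k^\top .
$$
Note that $T\Psi=0$. Put $y_z=B^{-1/2}(x_{z,k})_{k\le J}$, and define $e_z^\iota$ by
$$
W_z^\iota=\Psi B^{1/2}y_z+b^{1/2}e_z^\iota. \tag{S.1}
$$
Write $[u,v]=(2N_h)^{-1}\sum_z(u_z^1v_z^{2\top}+u_z^2v_z^{1\top})$, with $y^1=y^2=y$. Set
$$
E_1=[y,y]-I,\qquad E_2=[e,y],\qquad E_3=[e,e]-T,
$$
$$
\varrho_a^2=\|E_{2,a}\|^2+\sum_{a'}a'^{-2p}E_{3,aa'}^2,\qquad \bar\varrho^2=\sum_aa^{-2p}\varrho_a^2,\qquad \varepsilon=\|E_1\|+\bar\varrho .
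$$
For any frames $F,F'$, including random ones, Cauchy–Schwarz gives
$$
\begin{aligned}
\|(E_2+E_3F)_a\|&\le(1+\|F\|_{(p)})\varrho_a,\\
\|F'^\top(E_2+E_3F)\|&\le\|F'\|_{(p)}(1+\|F\|_{(p)})\bar\varrho .
\end{aligned} \tag{S.2}
$$

## S.2 Technical Lemmas

**Lemma 1.** *There is $\bar h>0$ such that the following hold for $h\le\bar h$.*

1. *Let a stationary field have spectral density at most $\lambda w_{\nu'}$, where $0<\nu'\le\max(\nu,\mu)$. The covariance matrix of its $N_h$ filter coefficients has norm at most $C\lambda h^{2\nu'+2}$.*
2. *For $k\le J$, $b_k\asymp h^{2\nu_k+2}$.*
3. *$\|T\|\le\kappa_1$ and $T_{aa}\le C\theta_ah^{2\mu-2\nu}$. For $k<J$, $\Gamma_{kk}^2\le\min(\kappa_1,Ch^{2\nu-2\nu_{J-1}})$.*

**Proof.** For a field with spectral density $f$, the coefficients at $z,z'$ have covariance
$$
\int e^{\mathrm i\omega\cdot(z-z')}|\hat g(\omega)|^2f(\omega/h)\,d\omega .
$$
The matrix norm is at most $(2\pi)^2$ times the supremum of the $2\pi$-periodization of $|\hat g|^2f(\cdot/h)$. Also,
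$$
h^{2\nu'+2}w_{\nu'}(\omega)\le w_{\nu'}(\omega/h)\le h^{2\nu'+2}\|\omega\|^{-2\nu'-2}.
$$
By the vanishing moments, $|\hat g(\omega)|^2\|\omega\|^{-2\nu'-2}$ is bounded and rapidly decreasing. This proves parts 1 and 2.

Every $f_k$ is at most $A$. Hence the region $\|\omega\|<Ah$ contributes at most $Ch^{2\nu+4}\le Ch^2b$ to any $b_k$. Assumption 3 now gives $b_k\le\kappa b+Ch^2b$ for $k>J$, and $b\le\kappa b_k+Ch^2b$ for $k<J$. The $a$th coordinate of the remainder has spectral density at most $\theta_aw_\mu$. Part 3 follows. ∎

From now on, $h_0\le\bar h$. Define
$$
\sigma_a(h)=\min(1,\theta_ah^{2\mu-2\nu})+\frac{\tau_a+1/M}{Lh^{2\nu+2}},\qquad
\bar\sigma(h)=\min(1,h^{2\mu-2\nu})+\frac1{Lh^{2\nu+2}} .
$$

**Lemma 2.** *For $h\le\bar h$,*
$$
\mathbb E\varrho_a^2\le C\sigma_a(1+\bar\sigma)\frac{h^2}n,\qquad
\mathbb E\bar\varrho^2\le C\bar\sigma(1+\bar\sigma)\frac{h^2}n,\qquad
\mathbb E\varepsilon^2\le C(1+\bar\sigma)^2\frac{h^2}n .
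$$

**Proof.** Given $X$, the vectors $W_z^\iota$ are independent over $(\iota,z)$, because they use disjoint parts of a marked Poisson process. The mean and variance formulas for Poisson sums give $\mathbb E(W^\iota_{z,a}\mid X)=\int g_{h,z}(s)\langle X(s,\cdot),\phi_a\rangle\,ds$ and
$$
\begin{aligned}
\operatorname{var}(W_{z,a}^\iota\mid X)=\frac2L\int g_{h,z}(s)^2\Big[&\langle X(s,\cdot),\phi_a\rangle^2+\mathbb E\langle U,\phi_a\rangle^2\\
&+\frac1M\int\phi_a(t)^2\{X(s,t)^2+\mathbb EU(t)^2+\mathbb E\epsilon^2\}\,dt\Big]ds .
\end{aligned}
$$
By Minkowski's inequality and Gaussian fourth moments, this conditional variance has $L^2(P)$ norm at most $C(\tau_a+1/M)/L$.

Assumptions 2–4 give $\sup_{k>J}f_k\le Cw_\nu$. By Bessel's inequality, the $a$th coordinate of the remainder therefore has spectral density at most $\min(Cw_\nu,\theta_aw_\mu)$.

Let $u$ be a coordinate of $y$ or the $a$th coordinate of $e$, and set $\sigma_u=1$ or $\sigma_a$ accordingly. Write $\bar u_z$ and $\mathsf v_z(u)$ for its conditional mean and variance. By the above and Lemma 1, $(\bar u_z)_z$ is centered Gaussian with covariance norm at most $C\sigma_u$. Moreover, $\|\mathsf v_z(u)\|_{L^2(P)}\le C\sigma_u$. For two such coordinates,
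$$
\begin{aligned}
\operatorname{var}\sum_zu_z^1v_z^2
&=\operatorname{var}\sum_z\bar u_z\bar v_z+\sum_z\mathbb E\{(\bar u_z)^2\mathsf v_z(v)+(\bar v_z)^2\mathsf v_z(u)+\mathsf v_z(u)\mathsf v_z(v)\}\\
&\le CN_h\sigma_u\sigma_v .
\end{aligned}
$$
Here Isserlis' formula bounds the first term, and Cauchy–Schwarz bounds the rest.

The matrices $E_1,E_2,E_3$ have mean zero. Since $p>1/2$, we have $\sum_aa^{-2p}\sigma_a\le C\bar\sigma$. Summing the entrywise bounds completes the proof. ∎

**Lemma 3.** *If $\delta'=K_0^{-p}+K_0^{2p}\varepsilon(h_*)$ is below a small constant, then $\|V^0-\Psi O\|_F\le C\delta'$ for some orthogonal $J\times J$ matrix $O$.*

**Proof.** Work at scale $h_*$. Let $\Pi$ project onto the first $K_0$ coordinates, and put $P_J=\Psi\Psi^\top$. Define
$$
D=I-(I-\Pi)P_J,\qquad \tilde T=(I-P_J)\Pi T\Pi(I-P_J),\qquad \tilde B=I+\Psi\Gamma^{-2}\Psi^\top+\tilde T .
$$
Since $\|(I-\Pi)\Psi\|\le CK_0^{-p}$ and $T\Psi=0$, both $\|D-I\|$ and $\|\tilde T-\Pi T\Pi\|$ are at most $CK_0^{-p}$. Also, $D\Psi=\Pi\Psi$ and $D\tilde T=\tilde T$.

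For $v\in\ell^2$, let $u=\Gamma^{-1}\Psi^\top\Pi v$. By (S.1),
$$
b^{-1}v^\top\Pi S\Pi v=u^\top(I+E_1)u+2v^\top\Pi E_2u+v^\top\Pi(T+E_3)\Pi v .
$$
The quadratic forms of $I+\Pi S\Pi/b$ and $D\tilde BD^\top$ therefore differ by at most $C\delta'(\|u\|^2+\|v\|^2)$. The second form is at least $\|u\|^2+\|v\|^2/4$. Hence
$$
(1-C\delta')D\tilde BD^\top\preceq I+\Pi S\Pi/b\preceq(1+C\delta')D\tilde BD^\top .
$$
Inverting gives $\|(I+\Pi S\Pi/b)^{-1}-\tilde B^{-1}\|\le C\delta'$.

The range of $\Psi$ is invariant under $\tilde B^{-1}$. The spectrum of $\tilde B^{-1}$ is at most $1/2$ there, and at least $1/(1+\kappa_1)$ on the orthogonal complement. Across a fixed gap, a small self-adjoint perturbation moves a spectral projection by at most a constant times the norm of the perturbation (Davis and Kahan, 1970). The claim follows. ∎

Put $R_0=\max(R,\sqrt JK_0^p)$, which bounds $\|V^l\|_{(p)}$ for all $l\ge0$. Define
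$$
\Psi^*=\Psi(V^{0\top}\Psi)^{-1},\qquad \mathcal N^2=\sum_{a\le K}\{\varrho_a(h_a)^2+\|\Psi_a\|^2\bar\varrho(h_a)^2\}.
$$

**Lemma 4.** *There is $C_1$ such that the following holds for every sufficiently small $\delta$. Suppose that*
$$
\|V^0-\Psi O\|_F\le\delta,\qquad R_0^2\max_{a\le K}\varepsilon(h_a)\le\delta,\qquad K_1^{-q}h_0^{-\nu}\le\delta .
$$
*Then $\|\Psi^*\|_{(p)}\le R$ and $\|V^0-\Psi^*\|_F\le C_1\delta$. Moreover, every finitely supported frame with $\|V\|_{(p)}\le R_0$ and $\|V-\Psi^*\|_F\le C_1\delta$ satisfies*
$$
\|G(V)-\Psi^*\|_F\le\kappa_2\|V-\Psi^*\|_F+CR_0^2(\mathcal N+K^{-p}).
$$

**Proof.** Let $Q_0=\Psi^\top V^0$. The first two claims follow from $\|Q_0-O\|\le\delta$. The matrix $Q=\Psi^\top V$ is within $C\delta$ of $O$.

Put $F=VQ^{-1}\Gamma$ and $F_0=V^0Q_0^{-1}\Gamma$. By (S.1), $V^\top W=Q^\top B^{1/2}(y+F^\top e)$. Consequently,
$$
\begin{gathered}
V^{0\top}SV=Q_0^\top B^{1/2}(I+H)B^{1/2}Q,\\
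H=E_1+E_2^\top F+F_0^\top(E_2+E_3F)+F_0^\top TF .
\end{gathered} \tag{S.3}
$$
Because $T\Psi^*=0$, we have $TF=T(V-\Psi^*)Q^{-1}\Gamma$. Together with (S.2), this gives $\|H\|\le C\delta$.

The operator $\Theta=I-\Psi^*V^{0\top}$ satisfies $\Theta\Psi=0$ and $\|\Theta\|\le1+C\delta$. Thus $W=\Psi^*V^{0\top}W+b^{1/2}\Theta e$, and (S.3) yields the exact identity
$$
SV(V^{0\top}SV)^{-1}=\Psi^*+\Theta(E_2+E_3F+TF)(I+H)^{-1}\Gamma Q_0^{-\top}. \tag{S.4}
$$
The leading term is the same at every scale. The product of the last three factors has norm at most $1+C\delta$.

By (S.2), row $a$ of $\Theta(E_2+E_3F)$ has norm at most $CR_0^2(\varrho_a+\|\Psi_a\|\bar\varrho)$. These terms contribute at most $CR_0^2\mathcal N$. Setting the rows $a>K$ to zero costs at most $RK^{-p}$.

It remains to bound the terms containing $TF$. The rows $a\le\bar K$ share one scale, so together they contribute at most $(\kappa_1+C\delta)\|V-\Psi^*\|_F$.

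For $a>\bar K$, both rules give $h_a^{2\mu-2\nu}\le h_0^{-2\nu}$. Since $(T^2)_{aa}\le T_{aa}$, Lemma 1 gives
$$
\sum_{\bar K<a\le K}\|(\Theta T(h_a))_a\|^2\le C\sum_{a>K_1}(h_0^{-2\nu}\theta_a+\|\Psi_a\|^2)\le Ch_0^{-2\nu}K_1^{-2q}\le C\delta^2 .
$$
These rows contribute at most $C\delta\|V-\Psi^*\|_F$. Finally, $\kappa_1+C\delta\le\kappa_2$ for small $\delta$. ∎

The lower bounds use the following models. Let $\mathcal H$ be a finite-dimensional space of continuous functions, with orthonormal basis $\{\varphi_a\}$. For a unit vector $\psi\in\mathcal H$, let $P_\psi$ be the law of the data when
$$
X(s,t)=\xi(s)\psi(t)+\sum_a\zeta_a(s)\varphi_a(t)+X_0(s,t). \tag{S.5}
$$
All these fields are independent and Gaussian. The field $\xi$ has spectral density $f$, each $\zeta_a$ has spectral density $f^\circ>0$, and $X_0(s,\cdot)\perp\mathcal H$. The nugget is Gaussian with covariance $\Lambda$ supported on $\mathcal H$, and the errors are standard normal. Only $\psi$ varies.

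The law of the middle sum is invariant under rotations of $\mathcal H$. Hence (S.5) is a coregionalization model. The component $\psi$ has spectrum $f+f^\circ$, and the other components in $\mathcal H$ have spectrum $f^\circ$.

**Lemma 5.** *Suppose $f^\circ(\omega)\le C_0(1+\|\omega-\eta\|)^{C_0}f^\circ(\eta)$ for all $\omega,\eta$. Then*
$$
\mathrm{KL}(P_\psi,P_{\psi'})\le Cn\|\psi-\psi'\|^2\,\mathcal I,\qquad \mathcal I=\int f\min(1/f^\circ,\Upsilon),
$$
*with $C$ depending only on $C_0$, in each of these cases:*

- *(a) $\Upsilon=LM$;*
- *(b) $\Upsilon=L$, provided $\Lambda$ is the projection onto $\mathcal H$;*
- *(c) $\Upsilon=Lf/f^\circ$, provided $\psi\psi^\top\preceq2\Lambda$ and $\psi'\psi'^\top\preceq2\Lambda$.*

**Proof.** The design has the same law in both models, so we condition on it and average at the end. Let $N$ be the number of sites, and put $v=\psi-\psi'$. For a function $\varphi$, let $Z_\varphi$ map $(u_i)_i$ to $(u_i\varphi(t_{ij}))_{ij}$.

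Let $\Sigma_\zeta$ and $\Sigma_U$ be the covariance matrices that the $\zeta_a$ and the nuggets contribute to the observations. Take any $\Sigma\succeq\Sigma_\zeta+\Sigma_U+I$.

Suppose $u_i=\int e^{\mathrm i\eta\cdot s_i}k(\eta)\,d\eta$. Expand $v$ in the basis $\{\varphi_a\}$, and apply Cauchy–Schwarz jointly in $a$ and $\eta$. For every complex vector $x$, this gives
$$
|x^*Z_vu|^2\le\|v\|^2\Big(\int|k|^2/f^\circ\Big)\,x^*\Sigma_\zeta x .
$$
Therefore
$$
\|\Sigma^{-1/2}Z_vu\|^2\le\|v\|^2\int|k|^2/f^\circ . \tag{S.6}
$$

Choose a Schwartz function $k_0$ with $\int e^{\mathrm i\eta\cdot s}k_0(\eta)\,d\eta=1$ on $[0,1]^2$. The vector $u_\omega=(e^{\mathrm i\omega\cdot s_i})_i$ is represented by $k(\eta)=nk_0(\sqrt n(\eta-\omega))$. By (S.6) and the condition on $f^\circ$,
$$
\mathcal Q(\omega):=\|\Sigma^{-1/2}Z_vu_\omega\|^2\le Cn\|v\|^2/f^\circ(\omega).
$$
Since $\Sigma\succeq I$, also $\mathcal Q\le\sum_{ij}v(t_{ij})^2$, which has mean $nLM\|v\|^2$. In case (b), $Z_vZ_v^\top\preceq\|v\|^2\Sigma_U$. Hence $\mathcal Q\le N\|v\|^2$, which has mean $nL\|v\|^2$.

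Revealing $\xi$ can only increase the divergence. Given $\xi$, the two laws are Gaussian with a common covariance. Their divergence, averaged over $\xi$, is $\frac12\int f\mathcal Q$. This proves (a) and (b).

For (c), split $\xi$ into independent fields with spectra $f\mathbf 1(Lf\ge1)$ and $f\mathbf 1(Lf<1)$. Reveal only the first. As above, the difference of the conditional means contributes at most $Cn\|v\|^2\int_{Lf\ge1}f/f^\circ$.

The conditional covariances $\Sigma,\Sigma'$ contribute at most their symmetrized divergence,
$$
\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2 .
$$
Let $\mathsf C$ be the covariance matrix of the unrevealed field at the sites. Then
$$
\Sigma-\Sigma'=Z_\psi\mathsf CZ_v^\top+Z_v\mathsf CZ_{\psi'}^\top .
$$
The condition on $\Lambda$ gives $\|\Sigma^{-1/2}Z_\psi\|^2\le2$ and $\|\Sigma'^{-1/2}Z_{\psi'}\|^2\le2$. Each of the $N$ columns of $\mathsf C$ has the form required in (S.6), with $|k|=f\mathbf 1(Lf<1)$. The covariance contribution is therefore at most $CN\|v\|^2\int_{Lf<1}f^2/f^\circ$. Since $\mathbb EN=nL$, this proves (c). ∎

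## S.3 Proofs of the Main Theorems

### S.3.1 Upper bounds in Theorems 4.1 and 4.2

Let $r$ be the relevant rate. Then $r\ge1/(nL)$. Since $d^2\le2$, we may assume that $r$ is smaller than any prescribed constant.

**Step 1: choice of constants.** Fix a small $\delta$ as in Lemma 4. Choose $K_0$, and then $\varepsilon_0$, so that on
$$
\mathcal E=\{\varepsilon(h)\le\varepsilon_0\text{ for all }h\in\{h_*,h_1,\dots,h_K\}\}
$$
we have $R_0^2\varepsilon_0\le\delta$ and, by Lemma 3, $\|V^0-\Psi O\|_F\le\delta$.

All scales are powers of 2 in $[h_*,h_0]$. Suppose first that $m^{-1/2}\le h_0$. Then $\bar\sigma\le2$ at every scale used. Lemma 2 and a union bound over the distinct scales give $P(\mathcal E^c)\le Ch_0^2/\varepsilon_0^2$. Choose $h_0$ to make this at most $\alpha/3$. Then choose $K_1$ with $K_1^{-q}h_0^{-\nu}\le\delta$.

From here on, constants may depend on these choices and on $\alpha$. If $m^{-1/2}>h_0$, then $L\le C$ and every scale equals $h_0$. In that case $P(\mathcal E^c)\le C/n\le Cr\le\alpha/3$. In both cases, $h_*^2\asymp1/m$ and $\bar\sigma\le C$ at every scale used.

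**Step 2: the stochastic error.** Put $\theta_a'=\theta_a+\|\Psi_a\|^2$ and $\tau_a'=\tau_a+\|\Psi_a\|^2$. Since $q\le p$, both $\sum_aa^{2q}\theta'_a$ and $\sum_a\tau'_a$ are bounded. Lemma 2 gives
$$
n\,\mathbb E\mathcal N^2\le C\sum_{a\le K}\Big\{\min(h_a^2,\theta_a'h_a^{2\mu+2-2\nu})+\frac{\tau_a'}{Lh_a^{2\nu}}+\frac1{LMh_a^{2\nu}}\Big\}. \tag{S.7}
$$

Under Rule I, each $a\le\bar K$ contributes at most $C/m$. If $K>\bar K$, the remaining terms sum to at most $C\{\bar K^{-2q}+1/L+K/(LM)\}$. As $\bar K^{-2q}\le\bar K/m$ and $L\ge m$,
$$
\mathbb E\mathcal N^2\le C\Big\{\frac{\min(K,\bar K)}{nm}+\frac K{nLM}\Big\}\le Cr_1 .
$$
The last step uses $K\le2r_1^{-1/(2p)}$ and $\bar K\asymp m^{1/(2q+1)}$.

Under Rule II, $h_a^{2\mu+2}\asymp\min(1,v_a)$, where $v_a=1/L+a^{2q+1}/(LM)$. Note that $\beta=(2q+1)\gamma-2q$. Up to constants, the three sums in (S.7) are bounded respectively by
$$
\max_{a\le K}a^{-2q}v_a^\gamma\le L^{-\gamma}+(LM)^{-\gamma}\max_{a\le K}a^\beta,\qquad
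L^{-\gamma},\qquad
\frac K{LM}+(LM)^{-\gamma}\sum_{a\le K}a^{\beta-1}.
$$
For $\beta\neq0$, it follows that
$$
\mathbb E\mathcal N^2\le C\Big\{\frac1{nL^\gamma}+\frac{\mathbf 1(\beta>0)K^\beta}{n(LM)^\gamma}+\frac K{nLM}\Big\}\le Cr_2 .
$$

In either case, Markov's inequality gives $\mathcal N+K^{-p}\le C\sqrt r$ with probability at least $1-\alpha/3$.

**Step 3: the iteration.** Work on this event and on $\mathcal E$. The ellipsoid is closed, convex and contains $\Psi^*$, so projecting onto it does not increase the distance to $\Psi^*$. For small $r$, Lemma 4 shows inductively that every iterate stays within $C_1\delta$ of $\Psi^*$. It also gives
$$
\|\widehat V-\Psi^*\|_F\le C\kappa_2^{l_*}+C\sqrt r\le C\sqrt r .
$$
Hence $\|(I-\Psi\Psi^\top)\widehat\Psi\|\le C\sqrt r$ and $\|\widehat\Psi\|_{(p)}\le2R$.

The matrix $Q=\Psi^\top\widehat\Psi$ satisfies $\|Q^\top Q-I\|\le Cr$. For some orthogonal $O_1$, therefore, $\|Q-O_1\|\le Cr$ and $\|\widehat\Psi-\Psi O_1\|\le C\sqrt r$. This completes the proof for $J=1$.

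**Step 4: extracting the component.** Let $J>1$. Apply the algebraic identity (S.3) at scale $h_*$, with both frames equal to $\widehat\Psi$. The resulting $H$ is symmetric, and $\|H\|\le C\{\varepsilon(h_*)+r\}$. Because $R_0^2\varepsilon_0\le\delta$, we can make $\|H\|$ as small as required through the initial choice of $\delta$ and the smallness of $r$. We obtain
$$
\Xi:=b\,O_1(\widehat\Psi^\top S_{h_*}\widehat\Psi)^{-1}O_1^\top=\Gamma(I+H)^{-1}\Gamma+O(r),
$$
and $\Xi$ is positive definite.

Recall that $\Gamma_{JJ}=1$ and $\Gamma_{kk}^2\le\kappa_1$ for $k<J$. Thus $\Xi_{JJ}$ exceeds the norm of the leading $(J-1)\times(J-1)$ block $\Xi'$ by a fixed amount. The off-diagonal column $\chi$ satisfies
$$
\|\chi\|\le C\|H\|\max_{k<J}\Gamma_{kk}+Cr .
$$
The vector $O_1\hat u=(u',u_J)$ is the top eigenvector of $\Xi$, with eigenvalue $\lambda\ge\Xi_{JJ}$. From $(\lambda I-\Xi')u'=\chi u_J$ we get $\|u'\|\le C\|\chi\|$. Hence, by Lemma 1,
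$$
d^2(\hat\psi_J,\psi_J)\le C\varepsilon(h_*)^2h_*^{2\nu-2\nu_{J-1}}+Cr .
$$

By Lemma 2, the first term has mean at most $C/(nL^{\gamma_0})$. This is at most $Cr_2$ by definition. It is at most $Cr_1$ because $L^{\gamma_0}\ge m$ and $r_1\ge1/(nm)$. A final use of Markov's inequality, at level $\alpha/3$, completes the proof. ∎

### S.3.2 Lower bounds in Theorems 4.1 and 4.2

We use three standard facts (Tsybakov, 2009, Lemma 2.9 and Theorems 2.2 and 2.5).

- For $K\ge8$, the cube $\{\pm1\}^K$ contains $N+1$ points, with $N\ge2^{K/8}$, at pairwise Hamming distance at least $K/8$.
- Suppose $N+1\ge3$ models have targets at pairwise distance at least $2s$, and pairwise divergences at most $0.01\log N$. Then every estimator errs by at least $s$, with probability at least $1/4$, in one of them.
- The same conclusion holds for two such models with divergence at most $1/2$.

It suffices to treat each term of the rate separately.

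**Construction.** In this subsection, $K$ is any integer with $K\ge K_*=\max(J,8)$. In (S.5), take
$$
\mathcal H=\operatorname{span}\{\phi_J,\phi_{K+1},\dots,\phi_{2K}\},\qquad f=w_\nu,\qquad f^\circ=\kappa\min(w_\nu,K^{-2q-1}w_\mu).
$$
Let $X_0=\sum_{k<J}\xi_k\phi_k$, with $f_k=(2/\kappa)w_{\nu_k}$. For $0<x\le K^{-2p}$ and $\vartheta\in\{\pm1\}^K$, let
$$
\psi_\vartheta=\sqrt{1-x}\,\phi_J+\sqrt{x/K}\sum_{a=1}^K\vartheta_a\phi_{K+a}.
$$

These models lie in $\mathcal P$ for large $A$, uniformly in $K$.

- Assumption 1 holds because $\psi_\vartheta$ is uniformly bounded and $K\int f^\circ\le CK^{-2q}$. Each nugget used below has $\sup_t\Lambda(t,t)\le C$.
- Assumption 2 holds because $w_\nu\le f_J\le2w_\nu$ and $\|\psi_\vartheta\|_{(p)}^2\le J^{2p}+4^p$.
- Assumption 3 holds at every frequency.
- Assumption 4 holds with $c_k=K^{-2q-1}$, since there are $K$ lower components and each has $\|\psi_k\|_{(q)}\le(2K)^q$.

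The condition on $f^\circ$ in Lemma 5 holds uniformly in $K$. Indeed, it holds for $w_\nu$ and $w_\mu$, and it is preserved by scaling and by taking minima.

On the separated subset of the cube,
$$
x/2\le d^2(\psi_\vartheta,\psi_{\vartheta'})=\|\psi_\vartheta-\psi_{\vartheta'}\|^2\le4x .
$$
Taking $x$ to be a small multiple of
$$
\min\{K^{-2p},\ K/(n\mathcal I)\}, \tag{S.8}
$$
Lemma 5 shows that (S.8) is a lower bound.

**The smoothing term.** Take $\Lambda=0$. Case (a) gives $\mathcal I\le CLM$. With $K\asymp(nLM)^{1/(2p+1)}$, (S.8) is at least a constant times $(nLM)^{-2p/(2p+1)}$.

**The first term of $r_1$.** Let $\mu<\nu-1$, and take
$$
\Lambda=\phi_J\phi_J^\top+K^{-1}\sum_{a=K+1}^{2K}\phi_a\phi_a^\top .
$$
On $\mathcal H$, we have $\psi_\vartheta^\top\Lambda^{-1}\psi_\vartheta\le1+Kx\le2$, so case (c) applies. Since $w_\nu/w_\mu$ is integrable,
$$
\mathcal I\le\frac1\kappa\int\min(1,Lw_\nu)\Big(1+K^{2q+1}\frac{w_\nu}{w_\mu}\Big)\le C(m+K^{2q+1}).
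$$
Take $K\asymp\min\{(nm)^{1/(2p+1)},m^{1/(2q+1)}\}$. Then (S.8) is at least $cK/(nm)$, which has the order of the first term of $r_1$. Theorem 4.1 is proved.

**The terms of $r_2$ involving $\gamma$.** For $0<\nu'<\mu'+1$ and constants $\lambda,\Upsilon>0$, the substitution $y=1+\|\omega\|^2$ gives
$$
\begin{aligned}
\int w_{\nu'}\min\Big(\frac1{\lambda w_{\mu'}},\Upsilon\Big)
&\le\pi\int_0^\infty y^{-\nu'-1}\min\Big(\frac{y^{\mu'+1}}\lambda,\Upsilon\Big)dy\\
&=C\Upsilon(\lambda\Upsilon)^{-\nu'/(\mu'+1)}.
\end{aligned} \tag{S.9}
$$
Let $\mu\ge\nu$. Then $f^\circ=\kappa K^{-2q-1}w_\mu$, so $\mathcal I\le C\Upsilon^\gamma K^{1-\beta}$. Thus (S.8) is at least
$$
c\min\{K^{-2p},\ K^\beta/(n\Upsilon^\gamma)\}.
$$
Case (b) with $K=K_*$ gives $1/(nL^\gamma)$. If $\beta>0$, case (a) with $\Lambda=0$ and $K\asymp\{n(LM)^\gamma\}^{1/(2p+\beta)}$ gives the third term of $r_2$.

**The term involving $\gamma_0$.** For $J>1$, take instead
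$$
\mathcal H=\operatorname{span}\{\phi_{J-1},\phi_J\},\qquad f=w_{\nu_{J-1}}/\kappa,\qquad f^\circ=w_\nu .
$$
Keep the components $k<J-1$ in $X_0$, and let $\Lambda$ project onto $\mathcal H$. Now $\psi_{J-1}=\psi$, and $\psi_J$ is the unit vector in $\mathcal H$ orthogonal to it. Assumptions 1–4 hold, with no remainder.

Case (b) and (S.9) give $\mathcal I\le CL^{\gamma_0}$. Rotating $\psi$ through an angle $c(nL^{\gamma_0})^{-1/2}$ rotates $\psi_J$ through the same angle. For small $c$, the divergence is at most $1/2$. The two-point bound completes the proof of Theorem 4.2. ∎

### S.3.3 Proof of Theorem 4.3

For $k\ge1$, the planar Wendland covariance $\Phi_{2,k}$ is a positive polynomial in the distance on $[0,1)$ and vanishes beyond. Its spectral density is comparable to $(1+\|\omega\|)^{-2k-3}$ (Wendland, 2005, Theorem 10.35). Rescale these covariances to have support radius $2\Delta$.

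In (S.5), let $\mathcal H$ be spanned by $\cos2\pi t$ and $\sin2\pi t$, with $X_0=0$ and $\Lambda=0$. Give $\xi$ the covariance $\Phi_{2,3}$, and give each $\zeta_a$ the covariance $\Phi_{2,1}$. The two score covariances are then $\Phi_{2,1}+\Phi_{2,3}$ and $\Phi_{2,1}$, which have the stated properties.

The ratio $f/f^\circ\asymp(1+\|\omega\|)^{-4}$ is integrable. Lemma 5(a) therefore gives
$$
\mathrm{KL}(P_\psi,P_{\psi'})\le Cn\|\psi-\psi'\|^2
$$
for all $L$ and $M$. The two-point bound, applied to unit vectors at angle $c/\sqrt n$, proves the theorem. ∎
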